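# A Proof Without Multipliers of Mixed Type Higher-Order Symmetric Duality Over Cones

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short direct proof of the strong duality theorem of Verma, Mathur and Gulati for mixed type higher-order symmetric programs over cones. The constraint function is taken as an independent variable, and rescaling it replaces the Fritz John conditions. The differentiability, definiteness, nondegeneracy and compatibility hypotheses are those of the original theorem. Misprints in the programs are corrected, and one condition used tacitly in the original proof is made explicit. This condition is necessary for the conclusion, and it is automatic when the sign restrictions refer to the given cones. Without it the theorem is false for arbitrary cones. Weak duality under higher-order invexity/pseudoinvexity and a corrected converse theorem are also proved.**

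***Index Terms*—Symmetric duality, higher-order duality, cone constraints, Legendre transformation.**

## I. INTRODUCTION

Dantzig, Eisenberg and Cottle [1] studied symmetric dual nonlinear programs, and Bazaraa and Goode [2] extended them to closed convex cones. Higher-order duals go back to Mangasarian [3]. Chen [4] treated higher-order symmetric pairs, and Gulati, Gupta and Ahmad [5] treated second-order pairs over cones.

Chandra, Husain and Abha [6] considered mixed symmetric duality. Verma, Mathur and Gulati [7] formulated a higher-order mixed pair over cones, with one block of Mond–Weir type and one of Wolfe type. Nondifferentiable variants were given by Ahmad, Verma and Al-Homidan [8] and by Dubey et al. [9]. Husain and Ahmad [10] corrected the strong and converse theorems for a related second-order pair.

The main result of [7] is its strong duality theorem, Theorem 4.2. The proof there, which is the only one we know, applies the Fritz John conditions over cones. It then eliminates nine multipliers in more than thirty numbered relations.

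The proof given here rests on one observation. After a change of variable, the only troublesome constraint can be restored by rescaling, at no first-order cost. Each conclusion then follows from an explicit variation. The only results quoted are elementary calculus and the bipolar theorem. The statement in [7] needs corrections, which are listed in Section III and after Theorem 4.2. For the corrected programs, our theorem covers every instance in which the conclusion of [7] is true.

The tools are classical. The change of variable is a Legendre transformation; see Ekeland [11] for its use in nonconvex duality. Tilting an arc so that an active inequality becomes strict is the device of Mangasarian and Fromovitz [12]. Lemma 2.1 is an easy case of the implicit function theorem without continuous differentiability, for which see Halkin [13]. Our contribution is to combine these tools through the rescaling in Step 2 of the proof.

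## II. PREREQUISITES

The polar of a closed convex cone $C$ is
$$C^*=\{z: z^Tx\le 0\ \text{for all } x\in C\}.$$
The bipolar theorem states that $C^{**}=C$. Derivatives are Fréchet derivatives, taken from the right in the parameter $t\ge0$. A symmetric matrix is *definite* if it is positive or negative definite.

**Definition 2.1** A function $\phi$ is *higher-order invex* at $u$ with respect to $\eta$ and $k$ if, for all $x$ and $p$,
$$\phi(x)-\phi(u)-k(u,p)+p^T\nabla_pk(u,p)\ \ge\ \eta(x,u)^T[\nabla\phi(u)+\nabla_pk(u,p)].$$

**Definition 2.2** It is *higher-order pseudoinvex* at $u$ with respect to $\eta$ and $k$ if the left side above is nonnegative whenever the right side is.

For $C^2$ data, the ordinary implicit function theorem can replace the next lemma. We include it because [7] assumes only twice differentiability.

**Lemma 2.1** Let $\psi(t,p)$ be differentiable in $p$ for each small $t\ge0$. Suppose that $\Gamma=\nabla_p\psi$ vanishes and is differentiable at $(0,\bar p)$, and that $H=\nabla_p\Gamma(0,\bar p)$ is definite. Then $\Gamma(t,p(t))=0$ for small $t\ge0$ along an arc $p(t)$ that starts at $\bar p$ and is differentiable at $0$.

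*Proof:* Replacing $\psi$ by $-\psi$ if necessary, let $H$ be positive definite. Put $z_0=-H^{-1}\partial_t\Gamma(0,\bar p)$. Uniformly on the ball $|z-z_0|\le1$,
$$\Gamma(t,\bar p+tz)=tH(z-z_0)+o(t).$$
So for small $t>0$ the function $z\mapsto\psi(t,\bar p+tz)$ has positive outward derivative on the boundary of the ball. Its minimum over the ball is therefore attained at an interior point $z_t$. There $\Gamma(t,\bar p+tz_t)=0$, and the same expansion gives $z_t\to z_0$. Take $p(t)=\bar p+tz_t$. ∎

## III. HIGHER-ORDER MIXED TYPE SYMMETRIC DUALITY

For $i=1,2$, let $x^i,u^i,r^i\in R^{n_i}$ and $y^i,v^i,p^i\in R^{m_i}$. Let $f^i(x^i,y^i)$, $h^i(x^i,y^i,p^i)$ and $g^i(u^i,v^i,r^i)$ be twice differentiable real functions. Let $C_i\subseteq R^{n_i}$, $C_{i+2}\subseteq R^{m_i}$, $D\subseteq R^{m_2}$ and $E\subseteq R^{n_2}$ be closed convex cones. Define, at $(x^i,y^i,p^i)$,
$$a^i=\nabla_yf^i+\nabla_ph^i,\qquad F^i=f^i+h^i-(p^i)^T\nabla_ph^i,$$
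and, at $(u^i,v^i,r^i)$,
$$b^i=\nabla_uf^i+\nabla_rg^i,\qquad G^i=f^i+g^i-(r^i)^T\nabla_rg^i.$$
We write $x=(x^1,x^2)$, and likewise for the other variables.

**Primal Problem (MHPC):**

Minimize $L(x,y,p)=F^1+F^2-(y^2)^Ta^2$ subject to
$$x^1\in C_1,\qquad a^1\in C_3^*,\qquad (y^1)^Ta^1\ge0,\tag{3.1}$$
$$x^2\in C_2,\qquad a^2\in C_4^*,\qquad y^2\in D,\tag{3.2}$$
$$(p^i)^Ta^i\ge0,\qquad i=1,2.\tag{3.3}$$

**Dual Problem (MHDC):**

Maximize $M(u,v,r)=G^1+G^2-(u^2)^Tb^2$ subject to
$$v^1\in C_3,\qquad -b^1\in C_1^*,\qquad (u^1)^Tb^1\le0,\tag{3.4}$$
$$v^2\in C_4,\qquad -b^2\in C_2^*,\qquad u^2\in E,\tag{3.5}$$
$$(r^i)^Tb^i\le0,\qquad i=1,2.\tag{3.6}$$

These are the programs of [7], with the following misprints corrected.

- The dual is printed there as a minimization, $x^1\in C_1$ is printed as $x^1\in C_2$, and the domain of $g^i$ lacks its third factor.
- The minus signs in (3.4) and (3.5) are missing there. They agree with the orthant form of the dual in [7, Theorem 4.4], and Example 5.1 shows that they are needed.

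In place of $y^2\in D$ and $u^2\in E$, [7] writes $y^2\geqq0$ and $u^2\geqq0$. Taking $D$ and $E$ to be nonnegative orthants gives the literal reading. Taking $D=C_4$ and $E=C_2$ gives the reading in the orders of the cones. We treat both at once.

## IV. DUALITY THEOREMS

**Theorem 4.1 (Weak Duality).** Let $(x,y,p)$ be feasible for (MHPC) and $(u,v,r)$ for (MHDC). Suppose that

(i) $f^1(\cdot,v^1)$ is higher-order pseudoinvex at $u^1$ with respect to $\eta_1$ and $g^1(\cdot,v^1,\cdot)$, and $-f^1(x^1,\cdot)$ is so at $y^1$ with respect to $\eta_2$ and $-h^1(x^1,\cdot,\cdot)$;

(ii) $f^2(\cdot,v^2)$ is higher-order invex at $u^2$ with respect to $\eta_3$ and $g^2(\cdot,v^2,\cdot)$, and $-f^2(x^2,\cdot)$ is so at $y^2$ with respect to $\eta_4$ and $-h^2(x^2,\cdot,\cdot)$;

(iii) $\eta_1(x^1,u^1)+u^1+r^1\in C_1$ and $\eta_2(v^1,y^1)+y^1+p^1\in C_3$;

(iv) $\eta_3(x^2,u^2)+u^2+r^2\in C_2$ and $\eta_4(v^2,y^2)+y^2+p^2\in C_4$.

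Then $L(x,y,p)\ge M(u,v,r)$.

*Proof:* The argument is the usual one, as in [7]. The constraints, together with (iii) and (iv), give
$$\eta_1^Tb^1\ge0,\quad -\eta_2^Ta^1\ge0,\quad \eta_3^Tb^2\ge-(u^2)^Tb^2,\quad -\eta_4^Ta^2\ge(y^2)^Ta^2.$$
By (i) and (ii),
$$F^1\ge f^1(x^1,v^1)\ge G^1,\qquad F^2-(y^2)^Ta^2\ge f^2(x^2,v^2)\ge G^2-(u^2)^Tb^2.$$
Adding these gives the result. ∎

**Theorem 4.2 (Strong Duality).** Let $(\bar x,\bar y,\bar p)$ be an optimal solution of (MHPC). At this point, let $\bar a^i$ be the value of $a^i$ and put
$$H^i=\nabla_{pp}h^i,\qquad q^i=\nabla_yh^i-\nabla_ph^i+(\nabla_{yy}f^i)\,\bar p^i.$$
Suppose that

(i) $H^1$ is definite and $H^2$ is negative definite;

(ii) $\bar a^1\ne0$ and $\bar a^2\ne0$;

(iii) $(\bar p^1)^T\bar a^1=0\Rightarrow\bar p^1=0$, and $(\bar y^2)^Tq^2=0\Rightarrow\bar p^2=0$;

(iv) at $(\bar x^i,\bar y^i,0)$ we have $h^i=g^i$ and $\nabla_xh^i=\nabla_rg^i$ for $i=1,2$, and $\nabla_yh^1=\nabla_ph^1$;

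(A) $\bar x^2\in E$ and $(\bar y^2)^T\bar a^2\le0$.

Then $\bar p=0$, and

(I) $(\bar x,\bar y,0)$ is feasible for (MHDC);

(II) $L(\bar x,\bar y,\bar p)=M(\bar x,\bar y,0)$.

If, moreover, the hypotheses of Theorem 4.1 hold for all feasible pairs, then $(\bar x,\bar y,0)$ is optimal for (MHDC).

**Remark.** Hypotheses (i)–(iv) are those of [7]. Condition (A) is not stated there, but its inequality is used just before (4.23) of that paper, and its inclusion is used after (4.38). It costs no generality, because *(I) implies (A)*. Indeed, (I) gives $\bar x^2\in E$ and $\bar y^2\in C_4$, while $\bar a^2\in C_4^*$.

Condition (A) is automatic if $C_2\subseteq E$ and $D\subseteq C_4$. This includes the reading $D=C_4$, $E=C_2$, and the literal reading when $C_2$ and $C_4$ are nonnegative orthants. For other cones it can fail, as Example 5.1 shows.

*Proof of Theorem 4.2:* The two blocks share no variables. We vary block $i$, keep the other fixed, and omit the superscript.

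*Step 1. The first variation.* Put $\Phi=f+h+p^T\nabla_yf$. Then $\nabla_p\Phi=a$ and $F=\Phi-p^Ta$, so the terms in $dp$ cancel:
$$dF=(\nabla_x\Phi)^Tdx+(\nabla_y\Phi)^Tdy-p^Tda.$$
At the optimum $\nabla_y\Phi=\bar a+q$. Write $B$ for $\nabla_x\Phi$ there. Along an arc starting at the optimum, the derivative of $L$ at $t=0$ is
$$\Delta(x',y',a')=\begin{cases}B^Tx'+(\bar a+q)^Ty'-\bar p^Ta', & i=1,\\ B^Tx'+q^Ty'-(\bar p+\bar y)^Ta', & i=2.\end{cases}\tag{4.1}$$

*Step 2. Removal of constraint (3.3).* Consider an arc $(x(t),y(t),c(t))$ that starts at $(\bar x,\bar y,\bar a)$ and is differentiable at $0$. Call it *admissible* if, for small $t\ge0$, it satisfies (3.1) (for $i=1$) or (3.2) (for $i=2$) with $c$ in place of $a$. We claim that every admissible arc satisfies
$$\Delta(x',y',c')\ge0.\tag{4.2}$$

Fix $s\in R$. Lemma 2.1, applied to $\psi(t,p)=\Phi(x(t),y(t),p)-(1+st)\,p^Tc(t)$, gives an arc $p(t)$ with
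$$a(x(t),y(t),p(t))=(1+st)\,c(t).\tag{4.3}$$
Multiplying $a$ by a positive number preserves (3.1) and (3.2). So only (3.3) has to be arranged.

If $\bar p^T\bar a>0$, take $s=0$. Then (3.3) holds for small $t$, and optimality gives (4.2).

Now let $\bar p^T\bar a=0$. Differentiating (4.3) shows that $Hp'-s\bar a$ does not depend on $s$. Hence
$$(p^Ta)'(0)=s\,\bar a^TH^{-1}\bar a+\text{a constant independent of }s.$$
By (i) and (ii), the coefficient of $s$ is nonzero, and it is negative for $i=2$. Choose $s$ to make this derivative positive, with $s<0$ if $i=2$. Then (3.3) holds for small $t$, and optimality gives
$$0\le\Delta(x',y',c'+s\bar a)=\Delta(x',y',c')-\begin{cases}0,& i=1,\\ s\,\bar y^T\bar a,& i=2.\end{cases}$$
For $i=2$ we have $s\,\bar y^T\bar a\ge0$ by (A). This proves (4.2).

*Step 3. Explicit variations.* We apply (4.2) to the admissible arcs below, keeping constant any component not mentioned.

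In either block, the arcs $x=\bar x+td$ with $d\in C_i$, and $x=(1\pm t)\bar x$, give
$$-B\in C_i^*,\qquad \bar x^TB=0.\tag{4.4}$$

In block 1, the arcs $c=(1\pm t)\bar a$ give $\bar p^T\bar a=0$. So $\bar p=0$ by (iii), and then $q=0$ by (iv). For $d\in C_3^*$ take
$$c=\bar a+td,\qquad y=\bar y-t\,(\bar y^Td)\,c/|c|^2.$$
This arc is admissible, since $\bar a\neq0$ and $y^Tc=\bar y^T\bar a\ge0$. It gives $0\le\bar a^Ty'=-\bar y^Td$. Thus $\bar y\in C_3^{**}=C_3$.

In block 2, the arcs $y=(1\pm t)\bar y$ give $\bar y^Tq=0$, so $\bar p=0$ by (iii). The arcs $c=\bar a+td$ with $d\in C_4^*$, and $c=(1\pm t)\bar a$, now give $\bar y\in C_4^{**}=C_4$ and $\bar y^T\bar a=0$.

*Step 4. The dual point.* Since $\bar p=0$, hypothesis (iv) gives, in each block,
$$B=\nabla_xf+\nabla_xh=b(\bar x,\bar y,0).$$
Now (4.4), the inclusions $\bar y^1\in C_3$ and $\bar y^2\in C_4$, and $\bar x^2\in E$ give (3.4) and (3.5). Constraint (3.6) is trivial at $r=0$. This proves (I).

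The terms $(\bar y^2)^T\bar a^2$ and $(\bar x^2)^Tb^2$ vanish, and $F^i=f^i+h^i=f^i+g^i=G^i$ at $(\bar x^i,\bar y^i,0)$. This proves (II). The last assertion follows from (I), (II) and Theorem 4.1. ∎

**Theorem 4.3 (Converse Duality).** Let $(\bar u,\bar v,\bar r)$ be an optimal solution of (MHDC), and let $\bar b^i$ be the value of $b^i$ there. Suppose that, at this point,

(i) $\nabla_{rr}g^1$ is definite and $\nabla_{rr}g^2$ is positive definite;

(ii) $\bar b^1\ne0$ and $\bar b^2\ne0$;

(iii) $(\bar r^1)^T\bar b^1=0\Rightarrow\bar r^1=0$, and $(\bar u^2)^T[\nabla_ug^2-\nabla_rg^2+(\nabla_{uu}f^2)\bar r^2]=0\Rightarrow\bar r^2=0$.

Suppose also that

(iv) at $(\bar u^i,\bar v^i,0)$ we have $g^i=h^i$ and $\nabla_vg^i=\nabla_ph^i$ for $i=1,2$, and $\nabla_ug^1=\nabla_rg^1$;

(A′) $\bar v^2\in D$ and $(\bar u^2)^T\bar b^2\ge0$.

Then $\bar r=0$, the point $(\bar u,\bar v,0)$ is feasible for (MHPC), and $L(\bar u,\bar v,0)=M(\bar u,\bar v,\bar r)$. This point is optimal for (MHPC) if the hypotheses of Theorem 4.1 hold for all feasible pairs.

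*Proof:* Exchange $(C_1,C_2,D)$ with $(C_3,C_4,E)$, and put
$$\tilde f^i(y,x)=-f^i(x,y),\quad \tilde h^i(v,u,r)=-g^i(u,v,r),\quad \tilde g^i(y,x,p)=-h^i(x,y,p).\tag{4.5}$$
The new primal is (MHDC) with objective $-M$, and the new dual is (MHPC) with objective $-L$. Theorem 4.2 gives feasibility, equality of values and $\bar r=0$. Theorem 4.1 gives optimality. ∎

Theorem 4.3 is the exact mirror image of Theorem 4.2. The converse printed in [7] has different hypotheses and, in particular, takes $\nabla_{rr}g^2$ negative definite. Example 5.2 shows that this version is false.

## V. SPECIAL CASES

(a) If one block is absent, the same proofs apply with the hypotheses on that block deleted. This gives the pure Mond–Weir and pure Wolfe cases.

(b) If $C_1=C_3$, $C_2=C_4$, $D=E$, and the substitution (4.5) leaves the functions unchanged, then (MHPC) is self-dual.

The following examples justify the corrections and are not used in the proofs. All variables are scalars, $D=E=R_+$, and $\rho(p)=1-(1-p)e^p\ge0$.

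**Example 5.1** In block 1 take
$$C_1=C_3=R_+,\quad f^1=x-y,\quad h^1=1+p-e^p,\quad g^1=0.$$
Then $a^1=-e^p$, and the constraints reduce to $x\ge0$, $y\le0$, $p\le0$. The objective $x-y+\rho(p)$ is least at the origin, where hypotheses (i)–(iv) of Theorem 4.2 hold for this block. Since $b^1=1\notin C_1^*$, the minus sign in (3.4) cannot be omitted.

Each of the following second blocks also satisfies (i)–(iv), yet (I) fails.

1. Take $C_2=-R_+$, $C_4=R_+$, $f^2=(x+1)^2$, $h^2=1-e^p$ and $g^2=0$. The objective is $(x+1)^2+\rho(p)+ye^p$, on $x\le0$, $y\ge0$, $p\le0$. It is least at $(-1,0,0)$, and $\bar x^2\notin E$.

2. Take $C_2=R_+$, $C_4=-R_+$, $f^2=x$, $h^2=1+y-e^{-p}$ and $g^2=v$. The objective is $x+\rho(-p)+y(1-e^{-p})$, on $x,y,p\ge0$. It is least at $(0,1,0)$, and $\bar y^2\notin C_4$. Here (II) fails too, since $L=0$ and $M=1$.

Thus neither half of (A) can be dropped.

**Example 5.2** Let all cones be $R_+$. Take $f^i=u-v$ and $h^i=0$ for $i=1,2$, and
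$$g^1=e^r-1-r,\qquad g^2=\int_0^r\big(e^{-(u+s)^2}-e^{-u^2}\big)\,ds.$$
Both $b^i$ are positive everywhere. The first block of (MHDC) maximizes $u-v-\rho(r)$ on $u\le0$, $v\ge0$, $r\le0$, so the origin is optimal.

The second block maximizes $-v+g^2-(u+r)\nabla_rg^2$ on $u,v\ge0$, $r\le0$. This function equals $-v$ at $r=0$, and its derivative in $r$ is $2(u+r)^2e^{-(u+r)^2}\ge0$. So $(1,0,0)$ is optimal, and there $\nabla_{rr}g^2=-2/e<0$.

The functions $g^i,h^i$ and their gradients vanish when the third argument is zero. All the other hypotheses of the converse theorem hold, both in the form above and in that of [7]. Nevertheless $M=0$ and $L=1$ at this point.

## VI. CONCLUSION

Under hypotheses (i)–(iv) and the necessary condition (A), strong duality for (MHPC) and (MHDC) follows from the variation formula (4.1) and the rescaling (4.3), without any multiplier rule. The proof of (I) and (II) uses only local optimality, and it does not need the cones to have interior points. Nondifferentiable and multiobjective versions are not treated here.
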